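# How Far Can the Data Order Steer Adam?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized model can fit its training data in many ways, and whoever shuffles the data may try to decide which fit is learned. We determine the power of such an attacker in least-squares regression, where each epoch must contain every clean example exactly once. For SGD the order cannot affect the limit, and for AMSGrad we show that its effect is bounded. For Adam with decay rates sufficiently close to one, we prove that the effect is unlimited: on almost every dataset with at least three examples, every parameter vector of zero loss is the limit of training under some order. Reshuffling alone can therefore prescribe predictions outside the span of the data. It can also reproduce a model from any three of its training examples.

**Keywords:** Data ordering attacks · Adam · Overparameterization · Controllability

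## 1 Introduction

The order of the training examples is usually left to a random number generator and rarely audited. Shumailov et al. [19] showed experimentally that control over batching can be used to poison or backdoor a model without altering any example. The same freedom lets a trainer forge a training history [21]. This raises a basic question: *which models can be produced by choosing the order alone?*

These attacks imitate a desired gradient with clean gradients. Imitation fails when the desired gradient is far from the span of the clean ones, as is typical with more parameters than examples. The attacker is weaker still if every epoch must be a permutation of the data, the loss is convex, and training runs to convergence. For SGD on a linear model, the order then has no effect on the final model.

We answer the question in this restrictive setting for Adam [14] with long memory, and find the opposite extreme. In detail:

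- We prove that the set of minimizers reachable by reshuffling is the entire set of minimizers. The attacker chooses neither the data, nor the initialization, nor the learning rates (Sect. 3).
- We show that this set is a single point for a fixed preconditioner and is bounded for AMSGrad (Sect. 4).
- We deduce backdoor and forging results that need no gradient matching (Sect. 5), and transfer the attack to networks in the lazy regime (Sect. 6).

The theorem for Adam is qualitative. Its thresholds on the decay rates depend on the inputs, and we do not show that they cover the default values $(0.9,0.999)$.

## 2 Background

The matrix $X\in\mathbb R^{N\times P}$, with $3\le N<P$, has the feature vectors $x_1,\dots,x_N$ as rows, and $Y\in\mathbb R^N$ contains the labels. Example $i$ has loss $\frac12(x_i^T\theta-Y_i)^2$. When $X$ has rank $N$, the minimizers form the affine space $\mathcal M=\{\theta:X\theta=Y\}$ of dimension $P-N$.

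An *order* is a sequence $i_1,i_2,\dots$ obtained by concatenating permutations of $[N]$, called *epochs*. Squares, roots and quotients of vectors are taken entrywise. We write $e_i$ for the unit vectors, $E_i=e_ie_i^T$, and $\mathbf 1_I$ for the indicator vector of $I\subseteq[N]$, with $\mathbf 1=\mathbf 1_{[N]}$.

Put $\gamma=1-\beta_1$ and $\delta=1-\beta_2$. With $m_0=v_0=0$ and $g_t=(x_{i_t}^T\theta_{t-1}-Y_{i_t})x_{i_t}$, Adam is the iteration
$$
m_t=\beta_1m_{t-1}+\gamma g_t,\qquad v_t=\beta_2v_{t-1}+\delta g_t^2,\qquad 
\theta_t=\theta_{t-1}-\eta\alpha_t\frac{m_t}{\sqrt{v_t}+\varepsilon}.\tag{1}
$$
A *schedule* is a bounded positive sequence $(\alpha_t)$ with $\alpha_{t+1}/\alpha_t\to1$ and $\sum_t\alpha_t=\infty$. Examples are $\alpha_t=t^{-a}$ with $0\le a\le1$, with or without the bias correction factor $\sqrt{1-\beta_2^t}/(1-\beta_1^t)$.

The second moment is always a nonnegative combination of the vectors $x_i^2$. For $q\in\mathbb R^N_{\ge0}\setminus\{0\}$ we therefore define
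$$
v(q)=\sum_iq_ix_i^2,\quad D(q)=\operatorname{diag}(v(q))^{-1/2},\quad K(q)=XD(q)X^T,\quad A(q)=D(q)X^TK(q)^{-1}.
$$
Let $\Lambda_0=\operatorname{diag}(1,\dots,1,1-N)$. We call $X$ *regular* if the following hold.

- **(R1)** $X$ has rank $N$ and no zero entry, and its squared columns are pairwise non-proportional.
- **(R2)** For every nonempty $I$, the matrix $K(\mathbf 1_I)$ has no zero entry.
- **(R3)** $K(\mathbf 1)$ has simple eigenvalues $\omega_j^2$, with $\omega_j>0$ and $\omega_j+\omega_k\ne\omega_l$ for all $j,k,l$. Its unit eigenvectors $o_j$ have linearly independent squares $o_j^2$. No three eigenvalues of $\Lambda_0K(\mathbf 1)$, with repetition allowed, sum to zero.

**Lemma 1.** *Lebesgue-almost every $X$ is regular.*

The proof is in App. D. We use two tools from the literature. The first is a one-step form of the path-dependent term that Nonnenmacher, Reeb and Steinwart found for adaptive training.

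**Lemma 2 (cf. [17, Thm. 3]).** *Let $\theta_t=\theta_{t-1}-D_tX^Tu_t$ with $D_t\succ0$ and arbitrary $u_t\in\mathbb R^N$. Put $A_t=D_tX^T(XD_tX^T)^{-1}$ and $\hat\theta_t=\theta_t-A_t(X\theta_t-Y)\in\mathcal M$. Then*
$$
\hat\theta_t-\hat\theta_{t-1}=(A_{t-1}-A_t)(X\theta_{t-1}-Y).\tag{2}
$$

This follows from $\theta_t-\theta_{t-1}=A_tX(\theta_t-\theta_{t-1})$. It applies to Adam because $m_t$ lies in the row space of $X$. The second tool concerns dense subgroups.

**Lemma 3 ([5, Thm. 2.1]).** *Let $G$ be a connected real Lie group whose Lie algebra satisfies $[\mathfrak g,\mathfrak g]=\mathfrak g$. There is a neighborhood of the identity with the following property: finitely many of its elements generate a dense subgroup of $G$ whenever their logarithms generate $\mathfrak g$.*

## 3 Impact of the order on Adam

Our main result says that the order can select any minimizer.

**Theorem 1.** *Let $X$ be regular. There is $\beta_1^*<1$, and for each $\beta_1\in(\beta_1^*,1)$ there is $\beta_2^*<1$, such that the following holds for all $\beta_2\in(\beta_2^*,1)$. Take any labels $Y$, any $\theta_0\notin\mathcal M$ and any schedule. For all sufficiently small $\eta>0$:*

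*(a) If $\alpha_t\to0$ and $\varepsilon=0$, then for every $\theta^*\in\mathcal M$ there is an order for which $\theta_t\to\theta^*$.*

*(b) If $\inf_t\alpha_t>0$, there is $\varepsilon_0>0$ such that, for every $\varepsilon\in[0,\varepsilon_0]$ and every $\theta^*\in\mathcal M$, some order gives*
$$\limsup_t\|\theta_t-\theta^*\|\le C\eta\limsup_t\alpha_t.$$

*In both cases $\|X\theta_t-Y\|\le C\eta\alpha_t$ from some time on, and this time does not depend on $\theta^*$. The constant $C$ depends only on $X,\beta_1,\beta_2$.*

No threshold depends on the target, which may be arbitrarily far away. The training loss is $O(\eta^2\alpha_t^2)$ during the whole journey to it.

The proof (App. A) rests on three observations.

First, Adam does not come to rest at a minimizer. As the gradients shrink, $v_t$ decays and the effective step size grows. The residuals and the momentum then behave like $N$ weakly damped, coupled oscillators.

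Second, the order controls these oscillators. Without damping and with a frozen preconditioner, each epoch acts on them by a symplectic matrix with bounded powers. Repeating an epoch often enough therefore approximates its inverse, so the products of epochs are dense in a group. We show that this is the full symplectic group when $K(q)$ has no zero entry.

Third, Eq. (2) converts oscillation into motion along $\mathcal M$. A step changes $v_t$ by a term quadratic in the residual, so to leading order it moves $\hat\theta_t$ by a cubic term. These terms need not cancel over a closed loop of the oscillators. We show that loops can give a net displacement with positive component along any prescribed direction of $\ker X$.

## 4 Impact of fixed and monotone preconditioners

If $D_t$ is a scalar multiple of a fixed matrix, then $A_t$ is constant and the right side of (2) vanishes. SGD, with or without momentum, thus has only one possible limit in $\mathcal M$, whatever the order. This is known; see [11] and [17, Thm. 4].

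AMSGrad [18] replaces $v_t$ in the parameter update of (1) by the entrywise maximum $\max_{\tau\le t}v_\tau$. This change already limits the attacker.

**Theorem 2.** *Let $X$ satisfy (R1). There are $\gamma_0,C>0$, depending only on $X$, such that the following holds for $0<\delta\le\gamma\le\gamma_0$. Take any schedule, any $\varepsilon\ge0$, and any $Y,\theta_0$ such that $X\theta_0-Y$ has no zero entry. For all sufficiently small $\eta$ and every order, AMSGrad converges to some $\theta_\infty\in\mathcal M$ with*
$$\|\theta_\infty-\theta_0\|\le C\|X\theta_0-Y\|.$$

The reason is that a bounded monotone preconditioner has finite total variation, which bounds the sum of the increments (2). The details are in App. D. Adam forgets old gradients, so its preconditioner can be driven around a loop indefinitely.

## 5 Impact on backdoors and forging

Both consequences below follow by choosing $\theta^*$ in Thm. 1(a).

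**Corollary 1.** *In the setting of Thm. 1(a), let $x'_1,\dots,x'_k$ be such that $x_1,\dots,x_N,x'_1,\dots,x'_k$ are linearly independent. For any $y'_1,\dots,y'_k\in\mathbb R$, some order makes Adam converge to a model that fits the training data and predicts $y'_j$ at $x'_j$ for every $j$.*

For example, suppose a unit vector $u$ is orthogonal to all clean training and test inputs. The attacker can add any multiple of $u$ to an honest solution. Clean predictions are unchanged, while adding a small multiple of $u$ to an input shifts the prediction by a chosen amount.

**Corollary 2.** *For almost every $X$, and every $I\subseteq[N]$ with $|I|\ge3$, Thm. 1(a) applies to the examples in $I$. Under its hypotheses for that subset, every model that fits all $N$ examples is the limit of an Adam run that sees only the examples in $I$.*

Here we applied Lemma 1 to the finitely many submatrices of $X$. A valid training transcript that omits an example therefore does not show that the model is free of information about it. The information can be carried by the order.

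## 6 Beyond linear models

Let $F(\vartheta,x)$ be a network that is $C^1$ near $\vartheta_0$ at the inputs considered. Following [6], put
$$f^\tau_\theta(x)=\tau\,[F(\vartheta_0+\theta/\tau,x)-F(\vartheta_0,x)].$$

**Corollary 3.** *Suppose the features $\nabla_\vartheta F(\vartheta_0,x)$ satisfy the hypotheses of Cor. 1 with $\theta_0=0$. For every $\kappa>0$ there is a finite sequence of epochs such that, for all large $\tau$ and small $\varepsilon\ge0$, Adam on $f^\tau_\theta$ ends with all training and target predictions within $\kappa$ of the prescribed values.*

To see this, stop the order from Cor. 1 at the end of an epoch when all errors are below $\kappa/2$. Along this finite run, $v_t$ is positive for $t\ge1$. As $\tau\to\infty$, the network and its gradient converge locally uniformly to those of the linear model. The claim follows from the continuity of finitely many steps of (1).

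## 7 Related work

The closest work is that of Shumailov et al. [19], whose poisoning and backdoor attacks assemble clean batches that approximate an adversarial gradient. Thudi et al. [21] use step-by-step gradient matching to forge training histories. Baluta et al. [2] give conditions, based on linear independence of gradients, under which an SGD step cannot be forged exactly. Our forgery reproduces the limit and not the individual steps, so linear independence is no obstacle. LeDoux [15] demonstrates experimentally that the order can carry information into a model, and Sweeney [20] studies the role of optimizer memory in order effects. We know of no earlier characterization of the minimizers that Adam can reach by reshuffling.

That adaptive methods select different minimizers from gradient descent is shown in [22,11]. The dependence on mini-batching is made explicit in [17] for the squared loss, without determining its range. Baek et al. [1] study per-sample Adam on separable data. Reddi et al. [18] construct problems on which Adam fails to minimize the loss, while Zhang et al. [23] prove convergence guarantees for large $\beta_2$. In Thm. 1(a) the problem is generic and the loss does tend to zero.

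Several ingredients have precedents. Adam's tendency to raise its effective step size until it oscillates is documented in [7]. Banman et al. [3] identify parametric resonance in momentum SGD under non-i.i.d. sampling. Recurrence as a substitute for time reversal is classical in control theory [13], and was applied to coupled oscillators in [10]. Li et al. [16] use tools from geometric control to study implicit bias under time-dependent losses. Our final steering rule is a form of Blackwell's approachability argument [4].

## 8 Discussion

For overparameterized least squares, the minimizers available to someone who controls only the shuffle form a point for SGD, a bounded set for AMSGrad, and all of $\mathcal M$ for Adam with long memory. In the last case, auditing the examples, their frequencies and the training loss says nothing about the model outside the span of the data.

Our proof uses recurrence and compactness, so it gives no useful bound on the decay rates or on the number of epochs. It also treats only batch size one. It remains open whether the same conclusion holds at the default decay rates or without momentum, and whether suitable orders can be found efficiently.

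# Supplementary Material

## A Proof of Thm. 1

### A.1 Rescaled and frozen dynamics

We use two small constants $\zeta,s>0$ that depend only on $X$. Parameters are chosen in the order $\zeta,s,\gamma,\delta$, a time $t_0$, then $\eta$ and $\varepsilon$.

Put $\lambda_t=\gamma\eta\alpha_{t+1}/s^2$ and $\rho_t=\lambda_t/\lambda_{t+1}$, so that $\rho_t\to1$. Write
$$X\theta_t-Y=\lambda_tr_t,\qquad m_t=(\gamma\lambda_t/s)X^Tp_t,\qquad v_t=\lambda_t^2v(q_t),$$
starting from $p_0=q_0=0$. Dropping the time index, a step on example $i$ with $\varepsilon=0$ reads
$$
\begin{aligned}
p^+&=\beta_1p+sE_ir, & q^+&=\beta_2q+\delta r_i^2e_i,\\
r^+&=r-sK(q^+)p^+, & \theta^+&=\theta-\lambda_tsD(q^+)X^Tp^+.
\end{aligned}\tag{3}
$$
Afterwards $z=(r,p)$ is multiplied by $\rho_t$ and $q$ by $\rho_t^2$. For $\varepsilon>0$, the only change is that $\varepsilon/\lambda_t$ is added to $\sqrt{v(q^+)}$ in $D$ and $K$.

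The *frozen dynamics* at $q$ is the linear evolution of $z$ obtained by setting $\gamma=\delta=0$ and $\rho_t=1$. A *word* $w$ is a nonempty finite sequence of epochs, with $|w|$ steps in total. Let $M_w=M_w(q)$ be its frozen transition matrix. For a starting point $z$ and a vector $c\in\mathbb R^P$, define the *intake* and the *gain* of $w$ by
$$
J_w=\frac1{|w|}\sum r_i^2e_i,\qquad \Psi_w=\sum r_i^2\,\ell_i(r),\qquad \ell_i(r)=-c^T\frac{\partial A}{\partial q_i}(q)\,r .
$$
The sums run over the steps of the frozen trajectory, with $i$ the example used and $r$ the residual before the step. We write $\ell(q,c)=(\ell_1,\dots,\ell_N)$.

Suppose $\varepsilon=0$ and $|\rho_t-1|\le\delta^2$. By (3), running Adam on $w$ gives
$$
z'=(M_w+o(1))z,\qquad q'=(1-\delta|w|)\,q+\delta|w|\,(J_w+o(1)).\tag{4}
$$
Here $o(1)\to0$ as $\gamma,\delta\to0$, uniformly for bounded $|w|$, bounded $z$, and $q$ in a compact set not containing $0$. Since $A$ is homogeneous of degree zero, $A(q^+)=A(q+\delta r_i^2e_i/\beta_2)$. For constant $\lambda_t=\lambda$ and $\|c\|=1$, Lemma 2 therefore gives
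$$
c^T(\hat\theta'-\hat\theta)=\lambda\delta\,(\Psi_w+o(1)).\tag{5}
$$

For nonempty $I\subseteq[N]$, define the compact sets
$$
\mathcal C=\{q\ge0:\tfrac14\le\|q\|_1\le2N\},\qquad U=\{q:\|q-\mathbf 1\|_1\le3\zeta\},
$$
$$
\mathcal Z_I=\{z:\|z\|\le4,\ \|(r_i,p_i)\|\ge N^{-1/2}\text{ for all }i\in I\},\qquad \mathcal K=U\times\mathcal Z_{[N]}.
$$
The next two lemmas are proved in Apps. B and C.

**Lemma 4.** *For sufficiently small $\zeta\in(0,1/4)$, and then sufficiently small $s$, the following hold.*

*(a) For $q\in\mathcal C$ and $\|z\|=1$, some word has $2<\|M_wz\|<4$.*

*(b) For $q\in\mathcal C$ and $z\in\mathcal Z_I$, some word satisfies one of the following:*

- *(i) $M_wz\in\operatorname{int}\mathcal Z_{I'}$ for some $I'\supsetneq I$;*
- *(ii) $M_wz\in\operatorname{int}\mathcal Z_I$ and $\|J_w-\mathbf 1_I\|_1<\zeta$.*

*If $I\ne[N]$ and $\|q-\mathbf 1_I\|_1\le2\zeta$, then (i) can be achieved.*

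*(c) For $(q,z)\in\mathcal K$, $q^\dagger\in U$ and $\kappa>0$, some word has $M_wz\in\operatorname{int}\mathcal Z_{[N]}$ and $\|J_w-q^\dagger\|_1<\kappa$. Given $c$ with $\ell(q,c)\ne0$, we can also achieve $\Psi_w>0$.*

All these conclusions are open conditions. On a compact set of starting data, finitely many words therefore suffice, with a uniform margin. By (4) and (5), these words have the corresponding effect on Adam once $\gamma$ and $\delta$ are small. We use this argument finitely many times below.

**Lemma 5.** *Let $s$, then $\gamma$, then $\delta$ be sufficiently small, depending only on $X$ and the preceding choices. Let $\varepsilon=0$, and let $t_0$ be a positive multiple of $N$ with $|\rho_t-1|\le\delta^2$ for $t\ge t_0-1$. For all small $\eta$, there are an order and an end of an epoch after $t_0$ at which*
$$\tfrac12\le\|q\|_1\le1,\qquad \exp\big(-C\gamma\log(1/\gamma)/\delta\big)\le\|z\|\le1,$$
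*where $C$ depends only on $X$.*

### A.2 Steering

**Step 1: every direction has a nonzero gain somewhere.** Let $c\in\ker X$, and suppose that $\ell(q,c)=0$ for all $q\in\operatorname{int}U$. Then $c^TA(q)$ equals a constant $b^T$ there. With $\tilde c=c-X^Tb$, this means $\tilde c^TD(q)X^T=0$. In particular,
$$\sum_k\tilde c_kX_{1k}\,v_k(q)^{-1/2}=0\quad\text{on }\operatorname{int}U.$$
By (R1), the linear forms $v_k$ are pairwise non-proportional. Choose $u$ such that the numbers $v_k(u)/v_k(\mathbf 1)$ are distinct, and expand the identity along $q=\mathbf 1+tu$. The Taylor coefficients give a Vandermonde system, so $\tilde c=0$. Thus $c$ lies in both $\ker X$ and the row space, and $c=0$.

By compactness, the unit sphere of $\ker X$ is covered by finitely many compact sets $\mathcal S_j$ with the following property. There is a closed $\ell_1$-ball $\mathcal B_j\subset\operatorname{int}U$, with center $q^{(j)}$ and radius $2\kappa_j>0$, such that $\ell\ne0$ on $\mathcal B_j\times\mathcal S_j$.

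**Step 2: a finite table of moves.** Assume for now that $\lambda_t=\lambda$ is constant and $\varepsilon=0$. Start in $\mathcal K$ and let $c\in\mathcal S_j$. Apply Lemma 4(c) repeatedly with $q^\dagger=q^{(j)}$ and $\kappa=\kappa_j$. By (4), each word gives
$$\|q'-q^{(j)}\|_1\le(1-\delta|w|)\|q-q^{(j)}\|_1+\delta|w|\kappa_j.$$
Since $U$ is convex, the state returns to $\mathcal K$ after each word. Moreover, $q$ eventually enters $\mathcal B_j$ and stays there.

From then on, use words whose gain is bounded below by a positive constant. By (5), $c^T\hat\theta\to\infty$. The difference $\theta-\hat\theta=\lambda A(q)r$ is bounded, so $c^T\theta\to\infty$ as well. Hence, from each state of $\mathcal K$ and for each unit $c\in\ker X$, some word ends in $\operatorname{int}\mathcal K$ with $c^T(\theta'-\theta)>0$.

Now fix $\gamma$ and $\delta\le\gamma$, small enough also for Step 3. Compactness gives finitely many words and constants $b,C_1>0$ with the following property. For every state in $\mathcal K$ and unit $c\in\ker X$, one of these words, started at time $t$, ends in $\mathcal K$ and satisfies
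$$
c^T(\theta'-\theta)\ge b\lambda_t,\qquad \|\theta'-\theta\|\le C_1\lambda_t.\tag{6}
$$
The second bound also holds during the word. These properties hold with a uniform margin, so they persist whenever $|\rho_t-1|$ and $\varepsilon/\lambda_t$ stay below some $\kappa_*\in(0,\delta^2]$. Choose $t_0$ so that $|\rho_t-1|\le\kappa_*$ for $t\ge t_0-1$.

**Step 3: reaching $\mathcal K$.** Let $\varepsilon=0$ and run the order from Lemma 5. While $\|z\|<1$, apply Lemma 4(a) to $z/\|z\|$. Each word at least doubles $\|z\|$, so $O(\gamma\log(1/\gamma)/\delta)$ words suffice. Each changes $q$ by $O(\delta)$, with constants independent of $\gamma$ and $\delta$. For small $\gamma$, the vector $q$ thus remains in $\mathcal C$. We end with $1\le\|z\|\le4$, so $z\in\mathcal Z_I$ for some singleton $I$.

Next apply Lemma 4(b), using option (i) whenever $I\ne[N]$ and $\|q-\mathbf 1_I\|_1\le2\zeta$. There are fewer than $N$ moves of type (i), each changing $q$ by $O(\delta)$. A move of type (ii) replaces $q$ by a convex combination of $q$ and a point within $\zeta$ of $\mathbf 1_I$. Hence $q$ stays in $\mathcal C$, and finitely many moves of type (ii) bring it within $2\zeta$ of $\mathbf 1_I$.

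We therefore arrive at $I=[N]$ and then in $\operatorname{int}\mathcal K$. The finite order used so far does not depend on $\theta^*$. By continuity, it also leads to $\mathcal K$ for small $\varepsilon>0$. In case (b), we further require $\varepsilon_0\le\kappa_*\inf_t\lambda_t$.

**Step 4: reaching the target.** Let $d$ be the orthogonal projection of $\theta^*-\theta$ onto $\ker X$. Repeatedly use (6) with $c=d/\|d\|$, or with any unit $c\in\ker X$ if $d=0$. Then
$$\|d'\|^2\le\|d\|^2-2b\lambda_t\|d\|+C_1^2\lambda_t^2.$$
Distinguishing whether $\|d\|\ge C_1^2\lambda_t/b$ gives
$$\|d'\|\le\max\{\|d\|-b\lambda_t/2,\ (C_1^2/b+C_1)\lambda_t\}.$$
The words have bounded length and $\rho_t\to1$, so the sum of $\lambda_t$ over their starting times diverges. Therefore $\limsup\|d\|\le C\limsup\lambda_t$.

Finally, $r_t$ is bounded, so $\|X\theta_t-Y\|=O(\lambda_t)$. This also bounds the row-space component of $\theta_t-\theta^*$ by $O(\lambda_t)$. All claims follow. ∎

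## B Controllability of the frozen dynamics

Equip $\mathbb R^{2N}$ with the symplectic form $\omega(z,z')=r^Tp'-p^Tr'$. Let $\mathrm{Sp}$ and $\mathfrak{sp}$ be its symplectic group and Lie algebra. For a partition $\mathcal P$ of $[N]$, let $\mathrm{Sp}_{\mathcal P}$ be the product of the symplectic groups of $\mathbb R^I\times\mathbb R^I$ over $I\in\mathcal P$, with Lie algebra $\mathfrak{sp}_{\mathcal P}$.

For $K=K(q)$ and diagonal $\Lambda$, define the following elements of $\mathfrak{sp}$:
$$T(r,p)=(-Kp,0),\qquad V_\Lambda(r,p)=(0,\Lambda r),\qquad V_i=V_{E_i},$$
$$H=NT+\sum_iV_i,\qquad W_\Lambda=[T,V_\Lambda]:(r,p)\mapsto(-K\Lambda r,\Lambda Kp).$$
A frozen step on example $i$ is $e^{sT}e^{sV_i}$, and the $V_i$ commute. If example $i$ has position $\tau_i$ in the epoch $\pi$, the Baker–Campbell–Hausdorff formula [9] gives
$$
\log M_\pi=sH+\frac{s^2}2\sum_i(N+2-2\tau_i)[T,V_i]+O(s^3),\tag{7}
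$$
uniformly on $\mathcal C$. Compare two epochs that differ by an adjacent swap. This shows that the span of the $\log M_\pi$ contains $W_\Lambda+O(s)$ for each fixed traceless $\Lambda$. It also contains $H+O(s)$.

Each $M_\pi$ preserves the quadratic form
$$
\mathcal E_\pi(z)=s^{-1}\omega(z,M_\pi z)=\|r\|^2+Np^TKp+O(s)\|z\|^2.\tag{8}
$$
For small $s$ this form is positive definite. Then $M_\pi^n\to\mathrm{Id}$ along some sequence $n\to\infty$, so $M_\pi^{-1}$ is a limit of positive powers. Consequently the closure $\Gamma(s,q)$ of $\{M_w\}$ is a group.

**Lemma 6.** *For $K\succ0$, the Lie algebra $\mathfrak g$ generated by $H$ and the $W_\Lambda$ with $\operatorname{tr}\Lambda=0$ is $\mathfrak{sp}_{\mathcal P}$, where $\mathcal P$ consists of the connected components of the graph $\{ij:K_{ij}\ne0\}$.*

**Proof.** Clearly $\mathfrak g\subseteq\mathfrak{sp}_{\mathcal P}$. The main task is to show that $V_i\in\mathfrak g$.

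Put $\Omega=(NK)^{1/2}$ and $S=\Omega^{1/2}$. In the complex coordinates $S^{-1}r\pm\mathrm iSp$,
$$
H=\mathrm i\begin{pmatrix}\Omega&0\\0&-\Omega\end{pmatrix},\qquad 
V_\Lambda=\frac{\mathrm i}2\begin{pmatrix}S\Lambda S&S\Lambda S\\-S\Lambda S&-S\Lambda S\end{pmatrix}.\tag{9}
$$
The conjugation $\sigma$ of $\mathfrak{sp}_{\mathbb C}$ that fixes $\mathfrak{sp}$ acts as $Z\mapsto-Z^*$ on block-diagonal matrices and as $Z\mapsto Z^*$ on block-off-diagonal ones. The map $\operatorname{ad}(-\mathrm iH)$ has positive eigenvalues on upper right blocks and negative eigenvalues on lower left blocks.

*Claim: $\mathfrak g_{\mathbb C}$ contains the upper right part of each of its elements.*

Let $\mathfrak t$ be a maximal abelian subalgebra of $\mathfrak g$ containing $H$. Its elements commute with $H$, so they are block diagonal and skew-Hermitian. Thus $\mathfrak g_{\mathbb C}$ is spanned by joint eigenvectors of $\operatorname{ad}\mathfrak t$, with imaginary eigenvalues. It suffices to treat one such eigenvector $Z$ with upper right part $R\ne0$.

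Its eigenvalue under $\operatorname{ad}(-\mathrm iH)$ is positive. Hence $Z=R+F$ with $F$ block diagonal, and $R$ and $F$ lie in the same joint eigenspace. The element $\sigma Z=R^*-F^*$ has the opposite eigenvalues. So $[Z,\sigma Z]$ commutes with $\mathfrak t$, and it belongs to $\mathfrak t_{\mathbb C}$ by maximality. Its off-diagonal blocks vanish, which gives $[R,F^*]=0$ and
$$[Z,\sigma Z]=Q_R-Q_F,\qquad Q_R=[R,R^*],\quad Q_F=[F,F^*].$$
This element acts on $R$ and $F$ with a common eigenvalue $\mu$. By the Jacobi identity and $[R,F^*]=0$, we have $\operatorname{tr}(Q_RQ_F)=-\|[R,F]\|^2$ in the Frobenius norm. Taking the trace of $Q_R-Q_F$ against $Q_R$ and against $Q_F$ gives
$$\mu\|R\|^2=\|Q_R\|^2+\|[R,F]\|^2,\qquad \mu\|F\|^2=-\|Q_F\|^2-\|[R,F]\|^2.$$
As $R$ is nonzero and nilpotent, $Q_R\ne0$. So $\mu>0$, and then $F=0$. This proves the claim.

Write $B^+$ and $B^-$ for the matrices whose only nonzero block is $B$, in the upper right and lower left position respectively. Let $\mathfrak p=\{B:B^+\in\mathfrak g_{\mathbb C}\}$. This space is invariant under the invertible map $B\mapsto\Omega B+B\Omega$, and hence under its inverse. Since $[H,V_\Lambda]=NW_\Lambda$, the claim gives $S\Lambda S\in\mathfrak p$ for traceless $\Lambda$.

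For real $B,B'\in\mathfrak p$ we have $B'^-=\sigma(B'^+)$ and $[[B^+,B'^-],B^+]=2(BB'B)^+$. Thus $BB'B\in\mathfrak p$. In particular $\mathfrak p$ contains all odd powers of $B$, and therefore $B^{-1}$ when it exists. Taking $B=S(E_1-E_2)S$ and using $N\ge3$, we obtain
$$B(S\Lambda_0S)^{-1}B=S(E_1+E_2)S\in\mathfrak p.$$
So $B_i=SE_iS\in\mathfrak p$ for every $i$. Since $B_i$ has rank one, $[B_i^+,B_i^-]=(\operatorname{tr}B_i)\operatorname{diag}(B_i,-B_i)$, with $\operatorname{tr}B_i>0$. By (9), $V_i\in\mathfrak g$, and hence also $T\in\mathfrak g$.

Finally, identify $\mathfrak{sp}$ with the quadratic forms under the Poisson bracket. We have shown that $\mathfrak g$ contains $r_i^2$ and $p^TKp$, and thus $r_i(Kp)_i$. The bracket of $r_i(Kp)_i$ with $r_jr_l$ is $\pm(K_{ij}r_ir_l+K_{il}r_ir_j)$. Taking $l=j$ gives $r_ir_j\in\mathfrak g$ for adjacent $i,j$. Induction along paths then gives $r_ir_l\in\mathfrak g$ for all $i,l$ in one component. Bracketing twice with $p^TKp$ gives all quadratic forms in the $p$-variables of that component. Brackets between these two families give the mixed forms. ∎

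**Lemma 7.** *Let $\kappa>0$. For all sufficiently small $s$ and every $q\in\mathcal C$, there are a partition $\mathcal P$ and $g\in\mathrm{Sp}$ such that $\|g-\mathrm{Id}\|\le\kappa$ and $\Gamma(s,q)=g\,\mathrm{Sp}_{\mathcal P}\,g^{-1}$. On any compact subset of $\mathcal C$ where $K(q)$ has no zero entry, $\Gamma(s,q)=\mathrm{Sp}$ for all sufficiently small $s$.*

**Proof.** By compactness, it suffices to verify the claims for large $n$ along any sequence $(s_n,q_n)\to(0,q)$. Let $\mathfrak g_n$ be generated by the $\log M_\pi$ at $(s_n,q_n)$. By (7), every element of the algebra $\mathfrak g$ of Lemma 6 at $q$ is a limit of elements of $\mathfrak g_n$.

Let $Z\in\mathfrak g$ be the diagonal matrix with entries $4^i$ and $-4^i$ on the $i$-th coordinate plane $L_i$. The forms $r_i^2$ and $p_i^2$ are eigenvectors of $\operatorname{ad}Z$, with the simple eigenvalues $\pm2\cdot4^i$. Take $Z_n\in\mathfrak g_n$ with $Z_n\to Z$. For large $n$ its eigenvalues are real and simple. Normalizing its eigenvectors gives $g_n\in\mathrm{Sp}$ with $g_n\to\mathrm{Id}$ and $g_n^{-1}Z_ng_n$ diagonal.

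The algebra $g_n^{-1}\mathfrak g_ng_n$ contains elements close to $r_i^2$ and $p_i^2$. It is invariant under the spectral projections of $\operatorname{ad}(g_n^{-1}Z_ng_n)$, so it contains these forms exactly. Thus it contains $\bigoplus_i\mathfrak{sl}(L_i)$.

The remaining part of $\mathfrak{sp}$ is the sum of the pairwise non-isomorphic irreducible modules $L_i\otimes L_j$, $i<j$. For distinct indices, $[L_i\otimes L_j,L_j\otimes L_l]=L_i\otimes L_l$. Hence $g_n^{-1}\mathfrak g_ng_n=\mathfrak{sp}_{\mathcal P_n}$ for some partition $\mathcal P_n$. If $K(q)$ has no zero entry, then $\mathfrak g=\mathfrak{sp}$, and so $\mathfrak g_n=\mathfrak{sp}$ for large $n$.

Now apply Lemma 3 to each of the finitely many groups $\mathrm{Sp}_{\mathcal P}$. ∎

To include the gain, let $\hat G$ be the group of maps $(z,\varphi)\mapsto(Mz,\varphi+\Psi(z))$ on $\mathbb R^{2N}\times\mathbb R$, where $M\in\mathrm{Sp}$ and $\Psi$ is a cubic form. A word defines the element $\hat M_w=(M_w,s\Psi_w)$.

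Fix $\zeta$ so small that (R3) holds with $K(q)$ in place of $K(\mathbf 1)$ for all $q\in U$. By (R2), we may also assume that $K(q)$ has no zero entry when $q\ge0$ is within $\ell_1$-distance $3\zeta$ of some $\mathbf 1_I$.

**Lemma 8.** *For all sufficiently small $s$, all $q\in U$ and all nonzero tuples $\ell$ of linear forms, the set $\{\hat M_w\}$ is dense in $\hat G$.*

**Proof.** By rescaling $\varphi$, assume $\|\ell\|=1$. The eigenvalues of $H$ are $\pm\mathrm i\sqrt N\omega_j$, and by (R3) no three of them sum to zero. By (7), the map $\psi\mapsto\psi\circ M_\pi-\psi$ is therefore invertible on cubic forms for small $s$. So $\hat M_\pi^n=(M_\pi^n,\psi\circ M_\pi^n-\psi)$ for some $\psi$. These powers approach the identity along a subsequence, so the closure of $\{\hat M_w\}$ is a group.

The Lie algebra of $\hat G$ consists of pairs $(Z,C)$ with bracket
$$[(Z,C),(Z',C')]=([Z,Z'],\ \partial_{Z'}C-\partial_ZC'),\qquad \partial_ZC(z)=\nabla C(z)^TZz.$$
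The cubic forms are an irreducible $\mathfrak{sp}$-module [8], so this algebra equals its derived algebra.

Put $C_i=r_i^2\ell_i(r)$ and $C_\Lambda=\sum_i\Lambda_{ii}C_i$. A step on example $i$ is $\exp(s(T,0))\exp(s(V_i,C_i))$, and the pairs $(V_i,C_i)$ commute. So (7) also holds in $\hat G$, and the limiting generators are
$$\Big(H,\sum_iC_i\Big),\qquad (W_\Lambda,-\partial_TC_\Lambda)\quad(\operatorname{tr}\Lambda=0).$$
Generating a Lie algebra is an open condition, and $(q,\ell)$ ranges over a compact set. By Lemma 3, it suffices to show that these elements generate.

Suppose they do not. By Lemma 6, the generated algebra projects onto $\mathfrak{sp}$. By irreducibility, it then contains no nonzero pair $(0,C)$, so it is the graph of a $1$-cocycle. Every such cocycle of a semisimple Lie algebra is a coboundary, by Whitehead's first lemma [12]. Hence some cubic form $\psi$ satisfies
$$
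\partial_H\psi=\sum_iC_i,\qquad \partial_{W_\Lambda}\psi=-\partial_TC_\Lambda\quad(\operatorname{tr}\Lambda=0).\tag{10}
$$

Write $\psi=\psi_0+\dots+\psi_3$ according to the degree in $p$. This degree is raised by $\partial_T$, lowered by $\partial_{V_i}$ and preserved by $\partial_{W_\Lambda}$. The second equation gives $\partial_{W_{\Lambda_0}}\psi_3=0$. On cubic forms in $p$, the eigenvalues of this operator are sums of three eigenvalues of $\Lambda_0K$. So $\psi_3=0$ by (R3).

The degree-two part of the first equation now gives $\partial_T\psi_1=0$. Write $\psi_1=B(r,r,Kp)$, with $B$ trilinear and symmetric in its first two arguments. Then $B(u,r,u)=0$ for all $u,r$, so $B$ is antisymmetric in its first and third arguments. These two symmetries force $B=0$.

With $\psi_1=0$, Eq. (10) gives $\sum_iC_i=0$ and $\partial_TC_\Lambda=0$. The latter means $C_\Lambda=0$ for all traceless $\Lambda$. Thus every $C_i$ vanishes, contradicting $\ell\ne0$. ∎

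**Proof of Lemma 4.** Write $\Gamma=g\,\mathrm{Sp}_{\mathcal P}\,g^{-1}$ as in Lemma 7. A symplectic group acts transitively on nonzero vectors, so $3z\in\Gamma z$. This proves (a).

For (b) and (c), we first explain how to prescribe the intake. Let $M$, $J$ and $\mathcal E$ be the matrix, the intake and the form (8) of the epoch $(1,\dots,N)$. Then $J$ is quadratic in $z$, and $NJ(z)=r^2+O(s)\|z\|^2$. For an $M$-invariant subspace $\mathcal F$ with $\mathcal E$-orthonormal basis $(u_l)$, put
$$J(\mathcal F)=N\sum_lJ(u_l).$$
This does not depend on the basis, so it is unchanged when each $u_l$ is replaced by $M^nu_l$. If $s$ is small and $\mathcal F$ is close to $\mathcal V\times\mathcal V$ for a subspace $\mathcal V\subseteq\mathbb R^N$, then (8) shows that $J(\mathcal F)$ is close to the diagonal of the orthogonal projector onto $\mathcal V$.

Suppose now that $z_1,\dots,z_k$ and $z'$ lie in the closure of $\Gamma z$, and that
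$$
\frac1k\sum_lJ(M^nz_l)=J^*\quad\text{for all }n\ge0.\tag{11}
$$
Choose successive transition words that lead from $z$ to points close to $z_1,\dots,z_k$ and finally $z'$. This is possible because the intermediate points have the same $\Gamma$-orbit as $z$. At each of the $k$ stops, insert $n$ copies of the epoch $(1,\dots,N)$, where $n\to\infty$ along a sequence with $M^n\to\mathrm{Id}$. The inserted epochs dominate the intake, and the powers of $M$ are bounded. We obtain words with $M_wz$ arbitrarily close to $z'$ and $J_w$ arbitrarily close to $J^*$.

*(b)* Since $g$ is close to the identity, $g^{-1}z$ has a nonzero $i$-th component for all $i\in I$. Let $I'$ be the union of the blocks of $\mathcal P$ that meet $I$. The closure of $\Gamma z$ contains the invariant subspace $\mathcal F=g(\mathbb R^{I'}\times\mathbb R^{I'})$. In particular, it contains
$$z'=g\,(2N^{-1/2}\mathbf 1_{I'},0)\in\operatorname{int}\mathcal Z_{I'}.$$
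If $I'\ne I$, this gives (i). If $I'=I$, then $\|J(\mathcal F)-\mathbf 1_I\|_1<\zeta$ for small $s$. A suitable multiple of an $\mathcal E$-orthonormal basis of $\mathcal F$ satisfies (11) with $J^*=J(\mathcal F)$, which gives (ii). Finally, if $\|q-\mathbf 1_I\|_1\le2\zeta$, then $\Gamma=\mathrm{Sp}$ by Lemma 7, and so $I'=[N]$.

*(c)* Here $\Gamma=\mathrm{Sp}$. By (7) and the simplicity of the spectrum, $M$ has invariant planes $\mathcal F_j$ within $O(s)$ of $\mathbb Ro_j\times\mathbb Ro_j$, where $o_j$ are now the unit eigenvectors of $K(q)$. Thus $J(\mathcal F_j)=o_j^2+O(s)$.

At $q=\mathbf 1$, the vectors $o_j^2$ form a basis and sum to $\mathbf 1$. For small $\zeta$ and $s$, every $q^\dagger\in U$ is therefore a positive combination of the $J(\mathcal F_j)$, for every $q\in U$. Suitably scaled bases of the $\mathcal F_j$ satisfy (11) with $J^*=q^\dagger$.

If $\ell\ne0$, Lemma 8 lets us choose the last transition so that the transitions have positive total gain. The inserted epochs change this total by $o(1)$, since $\hat M^n\to\mathrm{Id}$ along the same sequence. ∎

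## C The initial descent

We now use unscaled variables. Write $\bar r_t=X\theta_t-Y$ and $m_t=\gamma X^T\bar p_t$. Both Adam and AMSGrad take the form
$$
\bar p_t=\beta_1\bar p_{t-1}+E_{i_t}\bar r_{t-1},\qquad \bar r_t=\bar r_{t-1}-K_t\bar p_t,\tag{12}
$$
where $K_t=\gamma\eta\alpha_tXD_tX^T$ and $D_t$ is the diagonal preconditioner. By (R1), the condition numbers of $D_t$ and $K_t$ are at most some $\chi=\chi(X)$. In this section, $c$ and $C$ denote positive constants that depend only on $X$, unless indicated otherwise.

Put $\nu=1/N-4\chi\gamma$ and
$$B_t=4\chi\,\mathrm{Id}+\sum_{\tau=1}^t\beta_1^{t-\tau}\big(E_{i_\tau}-\tfrac1N\mathrm{Id}\big),\qquad h_t=\bar p_t-B_t\bar r_t,\qquad \Phi_t=\nu\|\bar r_t\|^2+h_t^TK_th_t.$$

**Lemma 9.** *Let $\gamma\le\gamma_0(X)$, and consider (12) with any order and any initial state. If $K_t\preceq(1+\gamma)K_{t-1}$ and $\|K_t\|\le\gamma^{3/2}$, then $\Phi_t\le(1-\|K_t\|)\Phi_{t-1}$.*

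**Proof.** Write $r=\bar r_{t-1}$, $h=h_{t-1}$, $K=K_t$, $k=\|K\|$ and $\|u\|_K^2=u^TKu$. Every epoch is a permutation, so the partial sums of $E_{i_\tau}-\mathrm{Id}/N$ have norm at most one. Summation by parts gives $\|B_t-4\chi\,\mathrm{Id}\|\le2$, and hence $r^TKB_tr\ge2k\|r\|^2$.

Put $u=\beta_1h+\nu r$. Since $B_t=\beta_1B_{t-1}+E_{i_t}-\nu\,\mathrm{Id}$, we have $\bar p_t=u+B_tr$ and $h_t=u+B_tK\bar p_t$. Expanding gives
$$\Phi_t\le\nu\|r\|^2-2\nu r^TKB_tr+\|u\|_K^2-2\nu r^TKu+Ck^2(\|r\|^2+\|h\|^2).$$
Moreover,
$$\|u\|_K^2-2\nu r^TKu\le\|u-\nu r\|_K^2=\beta_1^2\|h\|_K^2\le(1-\gamma)\|h\|_{K_{t-1}}^2.$$
Using $k\|h\|^2\le2\chi\|h\|^2_{K_{t-1}}$, we conclude that
$$\Phi_t\le(1-4k+Ck^2)\,\nu\|r\|^2+(1-\gamma+Ck)\|h\|^2_{K_{t-1}}.$$
The claim follows from $k\le\gamma^{3/2}$. ∎

**Proof of Lemma 5.** Begin the first epoch with an example of nonzero residual, so that $v_t>0$ for $t\ge1$. Afterwards repeat the epoch $(1,\dots,N)$. Put
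$$a_t=\lambda_t^2\|q_t\|_1=\beta_2a_{t-1}+\delta(\bar r_{t-1})_{i_t}^2,\qquad k_t=\gamma\eta\alpha_t/\sqrt{a_t}.$$
Then $ck_t\le\|K_t\|\le Ck_t$. For $t>t_0$, the inequalities $a_t\ge\beta_2a_{t-1}$ and $v_t\ge\beta_2v_{t-1}$ give $k_t\le(1+\delta)k_{t-1}$ and $K_t\preceq(1+\delta)K_{t-1}$.

Choose $k_*=c\gamma^2$ such that $k_t\le2k_*$ implies $\|K_t\|\le\gamma^2/4$. As $\eta\to0$, the first $t_0$ iterates tend to $\theta_0$. For small $\eta$ we thus have $k_t<k_*$ for $t\le t_0$, and $a_{t_0}\le2\|\bar r_{t_0}\|^2$. Let $t_1$ be the first end of an epoch with $k_{t_1}\ge k_*$. Up to that time, $k_t\le2k_*$.

*The time $t_1$ is finite.* Otherwise, Lemma 9 applies for all $t>t_0$. The quantity $F_t=\max\{\Phi_t,\nu a_t/2\}$ then satisfies
$$F_t\le\big(1-\min\{\|K_t\|,\delta/2\}\big)F_{t-1}\le(1-c\delta k_t)F_{t-1}.$$
Since $k_t\ge c\gamma\eta\alpha_t/\sqrt{F_{t-1}}$, it follows that $\sqrt{F_t}\le\sqrt{F_{t-1}}-c\delta\gamma\eta\alpha_t$. This contradicts $\sum_t\alpha_t=\infty$.

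*The state at $t_1$.* For $1\le t\le t_1$ we have
$$
\gamma\|\bar p_t\|\le2\|\bar r_t\|,\qquad \|\bar r_t-\bar r_{t-1}\|\le\frac{2\|K_t\|}{\gamma}\|\bar r_{t-1}\|\le\frac\gamma2\|\bar r_{t-1}\|.\tag{13}
$$
Indeed, the first inequality holds at time $0$. If it holds at time $t-1$, then $\gamma\|\bar p_t\|\le(2-\gamma)\|\bar r_{t-1}\|$, which gives both inequalities at time $t$.

Since $k_{t_1}>k_{t_1-N}$, we have $a_{t_1-N}\ge(1-C\delta^2)a_{t_1}$. The squared residuals used in the last epoch therefore sum to at most $Ca_{t_1}$. By (13), $\bar r$ changes by a relative amount $O(\gamma)$ in that epoch. Hence $\|\bar r_{t_1}\|^2\le Ca_{t_1}$.

For a lower bound, let $\tau$ be the last time in $[t_0,t_1]$ with $a_\tau\le2\|\bar r_\tau\|^2$. For $\tau+2\le t\le t_1$ we have $a_t\le(1-\delta/2)a_{t-1}$, and thus $k_t\ge(1+\delta/5)k_{t-1}$. It follows that $a_{t_1}\le3\|\bar r_\tau\|^2$ and $\sum_{\tau<t\le t_1}\|K_t\|\le C\gamma^2/\delta$. By (13),
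$$\|\bar r_{t_1}\|^2\ge\tfrac13e^{-C\gamma/\delta}a_{t_1}.$$

In the scaled variables, $\|q_{t_1}\|_1$ is of order $s^4/\gamma^4$. For small $\gamma$ we therefore obtain
$$\gamma^{-3}\le\|q_{t_1}\|_1\le\tfrac12\gamma^{-5},\qquad e^{-C\gamma/\delta}\le\|z_{t_1}\|\le C_\gamma,$$
where $C_\gamma$ depends only on $X$ and $\gamma$.

*Decay of the second moment.* Let $M_\gamma(q)$ be the matrix of the epoch $(1,\dots,N)$ with $q$ frozen but with the damping $\beta_1$ retained. It multiplies $\omega$ by $\beta_1^N$. We claim that its spectral radius is below one whenever $\frac14\le\|q\|_1\le\gamma^{-5}$.

If $\|s^2K(q)\|\le\gamma^{3/2}$, this follows from Lemma 9 with $K_t\equiv s^2K(q)$. Otherwise, rescaling $p$ replaces $(s,q)$ by $(s',q/\|q\|_1)$, where $s'=s\|q\|_1^{-1/4}\in[c\gamma^{3/4},2s]$. In these coordinates,
$$\omega(z,M_\gamma z)=s'\big(\|r\|^2+Np^TKp\big)+O(s'^2+\gamma)\|z\|^2.$$
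This form is positive definite, and $M_\gamma$ multiplies it by $\beta_1^N<1$. The claim follows.

By compactness, there is $n=n(X,\gamma)$ with $\|M_\gamma(q)^n\|\le1/4$ for all these $q$. As $\beta_1^{-Nn/2}M_\gamma^n$ is symplectic, we also have $\|M_\gamma^{-n}\|=\beta_1^{-Nn}\|M_\gamma^n\|$. For $\delta$ small depending on $\gamma$, each block of $n$ epochs of Adam that starts with such a $q$ and with $\|z\|\le C_\gamma$ therefore gives
$$\beta_1^{Nn}\|z\|\le\|z'\|\le\tfrac12\|z\|,\qquad \|q'\|_1=\big(1-Nn\delta+O_\gamma(\delta^2)\big)\|q\|_1+O_\gamma(\delta\|z\|^2).$$
The last terms sum to $O_\gamma(\delta)$ over all blocks. So $\|q\|_1$ stays below $\gamma^{-5}$, and it reaches $[\frac12,1]$ after at least $1/\delta$ and at most $C\log(1/\gamma)/\delta$ steps. At that time, for small $\delta$, the bounds on $\|z'\|$ give $\exp(-C\gamma\log(1/\gamma)/\delta)\le\|z\|\le1$. ∎

## D Remaining proofs

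**Proof of Thm. 2.** Choose a multiple $t_0\ge1/\delta$ of $N$ such that $\alpha_t\le(1+\gamma)\alpha_{t-1}$ for $t>t_0$. There are finitely many orders up to time $t_0$. For small $\eta$, all of them satisfy
$$\|\theta_{t_0}-\theta_0\|\le\|\bar r_0\|,\qquad \max_{t\le t_0}\|\bar r_t\|\le2\|\bar r_0\|,\qquad \Phi_{t_0}\le4\nu\|\bar r_0\|^2,$$
and every entry of $v_{t_0}$ is at least $c\|\bar r_0\|^2$.

The preconditioner $D_t$ is nonincreasing and $(\alpha_t)$ is bounded. For small $\eta$, Lemma 9 thus applies at every $t>t_0$, and $\|\bar r_t\|\le2\|\bar r_0\|$ throughout. For $t\ge t_0$, the entries of $\max_{\tau\le t}v_\tau$ then lie between $c\|\bar r_0\|^2$ and $C\|\bar r_0\|^2$. This implies $\sum_t\|K_t\|=\infty$, and so $\bar r_t\to0$.

It also implies that the logarithms of the diagonal entries of $D_t$ have total variation at most $C$ after $t_0$. The matrix $A_t$ is unchanged by scaling $D_t$, and it is a Lipschitz function of these logarithms while the condition number is at most $\chi$. Hence $\|A_t\|\le C$ and $\sum_{t>t_0}\|A_t-A_{t-1}\|\le C$.

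By Lemma 2, $\hat\theta_t$ converges and travels at most $C\|\bar r_0\|$ after $t_0$. Since $\theta_t-\hat\theta_t=A_t\bar r_t$, the theorem follows. ∎

**Proof of Lemma 1.** Condition (R1) fails only on the zero set of a nonzero polynomial.

For (R2), each entry of $K(\mathbf 1_I)$ is real analytic on each open orthant of $\mathbb R^{N\times P}$. It is not identically zero there, since scaling one column by $t>0$ multiplies that column's nonzero contribution by $t$. Its zero set is therefore null.

For (R3), write $K(\mathbf 1)=ZZ^T$, where $Z$ is obtained by replacing each column $\xi$ of $X$ by $\xi/\sqrt{\|\xi\|}$. This replacement is a diffeomorphism on nonzero columns, and $Z\mapsto ZZ^T$ is a submersion at full rank. So it suffices to check (R3) for almost every positive definite matrix $K$.

The conditions on the $\omega_j$ clearly hold almost everywhere. The determinant of $(o_1^2,\dots,o_N^2)$ is analytic on the orthogonal group and nonzero at a diagonal matrix in each of its two components, so it is nonzero almost everywhere. Finally, the product of all sums of three eigenvalues of $\Lambda_0K$ is a polynomial in $K$. It is nonzero when $\Lambda_0K=\operatorname{diag}(1,\dots,1,-3)$, and hence almost everywhere. ∎
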